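# Existence and nonexistence of weakly efficient solutions in invex vector optimization with point-dependent weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Santos, Rojas-Medar, Ruiz-Garzón and Rufián-Lizana gave an existence theorem for invex, strongly compactly Lipschitz vector problems on closed bounded convex subsets of reflexive spaces. Its main hypothesis is that a certain descent set is convex at every point and for every scalarizing weight. We keep the other hypotheses and require this convexity only for a ball of weights whose centre moves continuously with the point. For the Lorentz cone of $\mathbb R\oplus\ell^2$, whose weights form a unit ball, radius $1/2$ guarantees a weakly efficient solution and no smaller radius does. If the objective space is finite-dimensional, every fixed positive radius is enough. The fixed radius cannot be replaced by a positive continuous function: we construct a counterexample with two polynomial objectives on a product of Hilbert balls.

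*Keywords:* Vector optimization; Weak efficiency; Invexity; Variational-like inequalities; Counterexamples

## 1. Introduction

Variational-like inequalities are a standard route to existence results in nonconvex vector optimization. Chen and Craven [3] followed this route for differentiable problems, and Ansari and Yao [1] for nondifferentiable ones. Later results based on the KKM-Fan theorem include those of Liu, Kim and Huang [9] and of Li and Yu [8].

Santos, Rojas-Medar, Ruiz-Garzón and Rufián-Lizana [11, Theorem 9] treated invex problems in reflexive spaces without any explicit assumption of weak continuity. Instead, they assumed that the descent sets
$$\Phi(x,\omega)=\{y\in K:(\omega\circ f)^0(x;\eta(y,x))<0\}$$
are convex for all feasible points $x$ and all weights $\omega$. One weight suffices if it is the same at every point, because the corresponding scalarization is then weakly lower semicontinuous and the classical argument applies (see Proposition 3 and [6]). When the weights depend on the point, there may be no weakly lower semicontinuous scalarization. We know of no earlier result for that situation.

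We consider two problems, where $K$ is a nonempty closed bounded convex subset of a reflexive Banach space $X$, $f:X\to Y$, and $Y$ is an ordered Banach space.

1. A problem with infinitely many objectives:
$$\text{Minimize } f(x)\quad\text{subject to } x\in K,\qquad Y=\mathbb R\oplus\ell^2\text{ with the Lorentz cone}.\tag{P1}$$
2. A problem with finitely many objectives:
$$\text{Minimize } f(x)\quad\text{subject to } x\in K,\qquad \dim Y<\infty.\tag{P2}$$

Our aim is to find how small a continuously moving ball of weights can replace the set of all weights in [11, Theorem 9], the other hypotheses being kept. For (P1), the least sufficient radius is $1/2$ (Theorem 7). For (P2), every fixed positive radius is sufficient (Theorem 8). A positive radius depending continuously on the point is not sufficient, even for two polynomial objectives (Theorem 13).

Section 2 contains the notation and some auxiliary facts. Sections 3 and 4 treat (P1) and (P2), respectively, and Section 5 gives the conclusions.

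## 2. Preliminaries

Let $P\subset Y$ be a pointed convex cone and fix $e\in\operatorname{int}P$. A point $x\in K$ is *weakly efficient* if $f(y)-f(x)\notin-\operatorname{int}P$ for all $y\in K$. With $P^*$ the dual cone, put
$$H=\{\omega\in Y^*:\omega(e)=1\},\qquad W=P^*\cap H.$$
The elements of $W$ are called *weights*. The set $W$ is closed, convex and bounded, and each nonzero element of $P^*$ is a positive multiple of a weight. We write $f_\omega=\omega\circ f$. For $\omega\in W$, every minimizer of $f_\omega$ on $K$ is weakly efficient. Sets such as $\{f_\omega<\lambda\}$ are always taken inside $K$.

We denote Clarke's directional derivative by $g^0(x;d)$ and Clarke's tangent cone by $T_K(x)$; see [4]. Since $K$ is convex, $T_K(x)$ is the closure of the convex cone $\mathbb R_+(K-x)$ of *feasible directions*. The function $f$ is *$P$-invex* with respect to $\eta:K\times K\to X$ if $\eta(y,x)\in T_K(x)$ and
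$$f_\omega(y)-f_\omega(x)\ge f_\omega^0(x;\eta(y,x))\qquad(x,y\in K,\ \omega\in W).$$
Our standing hypothesis is the following.

**(H)** $X$ is reflexive, $K$ is nonempty, closed, bounded and convex, $f$ is strongly compactly Lipschitz and $P$-invex with respect to $\eta$, and $\eta(x,x)=0$ on $K$.

We need only three facts about strongly compactly Lipschitz functions (see [11, Section 2]). Their scalarizations are locally Lipschitz. If $\dim Y<\infty$, they are exactly the locally Lipschitz functions. They include all $C^1$ functions, for which $f_\omega^0(x;d)=Df_\omega(x)d$.

Define
$$W(x)=\{\omega\in W:\Phi(x,\omega)\text{ is convex}\}.$$
In this notation, [11, Theorem 9] says that a weakly efficient solution exists if (H) holds, $\eta$ is continuous and $W(x)=W$ for all $x$. Let $U(\omega,\rho)$ be the closed ball of $H$ with centre $\omega$ and radius $\rho$. For a positive constant or function $\rho$, we consider the condition

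**(C$_\rho$)** There is a continuous $w:K\to W$ such that $U(w(x),\rho(x))\subset W(x)$ for all $x\in K$.

**Lemma 1.** *Assume* (H). *Let $x,y\in K$ and $\alpha,\beta\in W$. Then:*

(a) *$x\notin\Phi(x,\alpha)$.*

(b) *If $f_\alpha(y)<f_\alpha(x)$, then $y\in\Phi(x,\alpha)$.*

(c) *$\Phi(x,\alpha)\cap\Phi(x,\beta)\subset\Phi(x,\gamma)$ for every $\gamma$ in the segment $[\alpha,\beta]$.*

(d) *If $\alpha\in W(x')$ for all $x'\in K$ near $x$, and $\lambda<f_\alpha(x)$, then $x\notin\overline{\operatorname{co}}\{f_\alpha<\lambda\}$.*

**Proof.** Assertions (a) and (b) follow from (H). Assertion (c) holds because $g\mapsto g^0(x;d)$ is sublinear. If (d) fails, there is $x'\in\operatorname{co}\{f_\alpha<\lambda\}$ so close to $x$ that $f_\alpha(x')>\lambda$ and $\alpha\in W(x')$. By (b) and convexity, $x'\in\Phi(x',\alpha)$, contrary to (a). □

We use the KKM theorem only in its finite form.

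**Lemma 2** (see [5]). *Let $A\subset X$ be finite and nonempty, and let $G(y)$, $y\in A$, be closed subsets of $\operatorname{co}A$. If $\operatorname{co}A'\subset\bigcup_{y\in A'}G(y)$ for every $A'\subset A$, then $\bigcap_{y\in A}G(y)\ne\emptyset$.*

**Proposition 3.** *Assume* (H). *If one weight $\alpha$ belongs to $W(x)$ for every $x\in K$, then $f_\alpha$ is weakly lower semicontinuous on $K$ and attains its minimum there.*

**Proof.** By Lemma 1(d), each set $\{f_\alpha\le\lambda\}$ equals its closed convex hull, so it is weakly closed. The set $K$ is weakly compact. □

**Remark 4.** Proposition 3 contains [11, Theorem 9]. The argument printed in [11] seeks a point $x$ with $\Phi(x,\omega)=\emptyset$ for all weights at once. Such a point minimizes every $f_\omega$, and none exists for $f(x)=(x,-x)$ on $[0,1]$ with $P=\mathbb R^2_+$. We therefore do not use that argument.

For a differentiable real function $g$, put
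$$R_g=R_g(x',x)=g(x')-g(x)-Dg(x)(x'-x).$$
Direct expansion gives the product rule
$$R_{gh}=R_g\,h(x')+Dg(x)(x'-x)\,\big(h(x')-h(x)\big)+g(x)R_h.\tag{1}$$

Let $E=L^2([-1,1],d\tau/2)$, with closed unit ball $B$. Let $T$ be multiplication by $\tau$, and let $\mathbf 1$ be the constant function $1$. Shkarin [12] used a multiplication operator to exclude critical points in his counterexample to Rolle's theorem. We borrow this idea in the next lemma and in Lemma 11.

**Lemma 5.** *There are a quadratic polynomial $q$ on $E$, positive on $B$, and a constant $C$ such that*
$$\|y'-y\|^2\le R_q(y',y)\le C\|y'-y\|^2.$$
*Moreover, there is a continuous $\zeta:B\to E$ with $\zeta(y)\in\mathbb R_+(B-y)$ and $Dq(y)\zeta(y)=1$ for all $y\in B$.*

**Proof.** By monotone convergence, we can choose $M>0$ so large that the function $\tau^2/\big(2(1+M^{-1}-\tau^2)\big)$ has norm greater than $1$. Put
$$q(y)=(M+1)\|y\|^2-M\|T(y-\tfrac12\mathbf 1)\|^2+3M.$$
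Positivity and the bounds on $R_q$ follow from $\|T\|\le1$.

Suppose that $y\in B$ and $Dq(y)(y'-y)\le0$ for all $y'\in B$. Then $\nabla q(y)=2\lambda y$, where $\lambda\ge0$ and $\lambda=0$ if $\|y\|<1$. This equation reads
$$(\tau^2-\theta)\,y(\tau)=\tau^2/2,\qquad\theta=(M+1-\lambda)/M\le1+M^{-1}.$$
If $\theta\le0$, then $\|y\|\le1/2$ and $\lambda>0$, which is impossible. If $0<\theta\le1$, then $y$ is not square integrable near $\sqrt\theta$. If $\theta>1$, then $\|y\|>1$ by the choice of $M$.

Hence each $y\in B$ admits $y'\in B$ with $Dq(y)(y'-y)>0$, and the same $y'$ works near $y$. A partition of unity gives a continuous field of feasible directions on which $Dq$ is positive. Normalizing it gives $\zeta$. □

## 3. The problem with infinitely many objectives (P1)

Here $Y=\mathbb R\oplus\ell^2$, $P=\{(t,k):t\ge\|k\|\}$ and $e=(1,0)$. We identify the weight $(1,b)$ with $b$, so that $W$ is the closed unit ball of $\ell^2$. The following lemma is a smooth version of Kakutani's shift construction [7].

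**Lemma 6.** *There is a $C^\infty$ map $N:\ell^2\to\ell^2\setminus\{0\}$, bounded on the unit ball together with its first two derivatives, such that $N(x)=-x$ when $\|x\|=1$.*

**Proof.** Take smooth $\chi_1,\chi_2:\mathbb R\to[0,1]$ with $\chi_1(0)=1$, $\chi_1=0$ on $[\frac12,\infty)$, $\chi_2=1$ on $[0,\frac12]$ and $\chi_2(1)=0$. Put
$$N(x)=\big(\chi_1(\|x\|^2),\ \chi_2(\|x\|^2)x_1,\ \chi_2(\|x\|^2)x_2,\ \dots\big)-x.$$
Suppose that $N(x)=0$. If $\|x\|^2\le\frac12$, all coordinates of $x$ are equal, so $x=0$. If $\|x\|^2\ge\frac12$, then $x_1=0$, and again $x=0$ by induction. But $N(0)\ne0$. □

**Theorem 7.** *For problem* (P1), *the following assertions hold.*

(a) *If* (H) *holds and every $W(x)$ contains a closed ball of radius $1/2$, then there is a weakly efficient solution.*

(b) *For each constant $\rho\in(0,1/2)$ there is a problem satisfying* (H) *and* (C$_\rho$), *with $X$ a Hilbert space, $f$ of class $C^\infty$ and $\eta$ continuous, that has no weakly efficient solution.*

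**Proof.** A closed ball of radius $1/2$ inside the unit ball contains $0$. Thus (a) follows from Proposition 3.

To prove (b), let $X=\ell^2\times E$ and let $K$ be the product of the two closed unit balls. Write $z=(x,y)$ and put
$$\theta=\frac{1-2\rho}{11},\qquad m=\|N(x)\|^2,\qquad v=\frac{N(x)}{\|N(x)\|},\qquad u_b(x)=m\,(\langle b,v\rangle-4\theta).$$
For $\delta>0$, define
$$f(z)=\big(\theta\|x\|^2-4\theta\delta m\,q(y),\ -x+\delta m\,q(y)\,v\big).$$
This function is $C^\infty$, and
$$f_b(z)=\theta\|x\|^2-\langle b,x\rangle+\delta u_b(x)q(y).$$

Away from $0$, the map $p\mapsto\|p\|p$ has derivative of norm at most $2\|p\|$ and bounded second derivative. Hence $\|Du_b\|\le C\sqrt m$ and $\|D^2u_b\|\le C$ on the unit ball, uniformly in $b\in W$. By (1) and Young's inequality, for $z,z'\in K$,
$$\begin{aligned}
R_{u_bq}&\ge-C\|x'-x\|^2-C\sqrt m\,\|x'-x\|\,\|y'-y\|+u_b(x)R_q\\
&\ge-C_\theta\|x'-x\|^2+(u_b(x)-\theta m)R_q.
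\end{aligned}$$
If $\delta C_\theta\le\theta$, it follows that
$$R_{f_b}(z',z)\ge\delta m\,(\langle b,v\rangle-5\theta)\,R_q(y',y).\tag{2}$$

For $k=1,2$, put $\xi_k(z)=(\delta mv,\ k\zeta(y))$. These are continuous fields of feasible directions, because $v=-x$ when $\|x\|=1$. We have
$$Df_b(z)\xi_k=\delta m\big[(k-1)\langle b,v\rangle-4k\theta+\varepsilon_b\big],\qquad\varepsilon_b=2\theta\langle x,v\rangle+\delta q(y)Du_b(x)v.$$
Decrease $\delta$ so that $|\varepsilon_b|\le3\theta$ for all $z\in K$ and $b\in W$.

Taking $k=1$ gives $Df_b(z)\xi_1\le-\delta m\theta<0$ for all $b\in W$. So $Df(z)\xi_1\in-\operatorname{int}P$, and no $z\in K$ is weakly efficient.

Taking $k=2$ gives
$$\delta m(\langle b,v\rangle-11\theta)\le Df_b(z)\xi_2\le\delta m(\langle b,v\rangle-5\theta).\tag{3}$$
Define
$$\eta(z',z)=z'-z+R_q(y',y)\,\xi_2(z).\tag{4}$$
This map is continuous, takes its values in $T_K(z)$ and vanishes for $z'=z$. By (2) and the upper bound in (3), $f$ is $P$-invex with respect to $\eta$.

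The function $R_q(\cdot,y)$ is convex. By the lower bound in (3), $z'\mapsto Df_b(z)\eta(z',z)$ is therefore convex whenever $\langle b,v\rangle\ge11\theta$. Consequently
$$W(z)\supset\{b\in W:\langle b,v\rangle\ge1-2\rho\}\supset U((1-\rho)v,\rho),$$
and (C$_\rho$) holds with $w=(1-\rho)v$. □

## 4. The problem with finitely many objectives (P2)

For (P2), the critical radius drops to zero. As in Brézis, Nirenberg and Stampacchia [2], we solve a problem on each polytope and pass to a weak limit. We also require descent to persist under small changes of the base point, an idea related to Reny's notion of security [10]. No weak closedness is available in the limit. It is replaced by the use of weights lying on opposite sides of the limiting weight.

**Theorem 8.** *Let $\dim Y<\infty$. Assume* (H), *and assume* (C$_\rho$) *for some constant $\rho>0$. Then $f_\omega$ attains its minimum on $K$ for some $\omega\in W$. In particular,* (P2) *has a weakly efficient solution. Continuity of $\eta$ is not needed.*

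**Proof.** Suppose that no $f_\omega$ with $\omega\in W$ attains its minimum.

*Step 1: finite problems.* For $x\in K$ and $\varepsilon>0$, put
$$D_\varepsilon(x)=\bigcap_{x'\in K,\ \|x'-x\|<\varepsilon}\Phi(x',w(x')),\qquad\Lambda(x)=\bigcup_{\varepsilon>0}\overline{D_\varepsilon(x)}.$$
These sets have three properties.

- $\Lambda(x)$ is convex, as a nested union of convex sets.
- $x\notin\Lambda(x)$. Otherwise some $x'\in D_\varepsilon(x)$ satisfies $\|x'-x\|<\varepsilon$, and then $x'\in\Phi(x',w(x'))$.
- For each $y$, the set $\{x:y\in\Lambda(x)\}$ is open in $K$. Indeed, $D_\varepsilon(x)\subset D_{\varepsilon/2}(x')$ when $\|x'-x\|<\varepsilon/2$.

For a nonempty finite $A\subset K$, Lemma 2 thus applies to $G(y)=\{x\in\operatorname{co}A:y\notin\Lambda(x)\}$. It gives $z_A\in K$ with
$$\Lambda(z_A)\cap A=\emptyset.\tag{5}$$
Write $\omega_A=w(z_A)$ and $c_A=f(z_A)$. By continuity and Lemma 1(b), the inequality $f_{w(x)}(y)<f_{w(x)}(x)$ implies $y\in\Lambda(x)$. Hence
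$$\omega_A(c_A)\le\omega_A(f(y))\qquad(y\in A).\tag{6}$$

Fix an ultrafilter on the family of nonempty finite subsets of $K$ that contains $\{A:y\in A\}$ for every $y\in K$. We say that a property holds *for most $A$* if it holds on a member of this ultrafilter, and we take all limits along it. By compactness, $z_A\to\bar x\in K$ weakly and $\omega_A\to\bar\omega\in W$. Since closed convex sets are weakly closed, for every $S\subset K$,
$$z_A\in S\text{ for most }A\quad\Longrightarrow\quad\bar x\in\overline{\operatorname{co}}\,S.\tag{7}$$
The vectors $c_A$ do not converge to a point of $f(K)$, since otherwise (6) would give a minimizer of $f_{\bar\omega}$.

*Step 2: an open set of weights that prefer $\bar x$.* We claim that there are a nonempty set $V\subset W$ open in $H$, an open neighbourhood $O$ of $\bar x$ in $K$, and $\varepsilon_0>0$ such that, for most $A$,
$$f_\gamma(y')+\varepsilon_0<\gamma(c_A)\qquad(\gamma\in V,\ y'\in O).\tag{8}$$

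As $\dim Y<\infty$, either $c_A$ converges to some $c$, or $\|c_A\|\to\infty$. Put $u=c-f(\bar x)$ in the first case and $u=\lim c_A/\|c_A\|$ in the second. In both cases $u\ne0$. A nonempty open subset of $H$ spans $Y^*$, so there is $\beta\in H$ with $\|\beta-w(\bar x)\|<\rho$ and $\beta(u)\ne0$. Note that $\beta\in W(x')$ for all $x'$ near $\bar x$.

If $\beta(u)<0$, there is $\lambda<f_\beta(\bar x)$ with $\beta(c_A)<\lambda$ for most $A$. Then (7) contradicts Lemma 1(d). So $\beta(u)>0$. In either case, continuity now gives (8) for small neighbourhoods $V$ of $\beta$ and $O$ of $\bar x$.

*Step 3: a weight on the opposite side.* Choose $t>0$ so small that every element of
$$V'=\{\bar\omega+t(\bar\omega-\gamma):\gamma\in V\}$$
is at distance less than $\rho$ from $\bar\omega$. For $\alpha\in V'$, let $L(\alpha)=\lim\alpha(c_A)\in[-\infty,\infty]$.

The set $V'$ is open in $H$, so it contains a basis of $Y^*$. If each element $\alpha$ of this basis satisfied $\alpha(c_A)=L(\alpha)$ for most $A$, then $c_A$ would be the same point of $f(K)$ for most $A$. This was excluded in Step 1. We can therefore fix $\alpha\in V'$ such that $\alpha(c_A)\ne L:=L(\alpha)$ for most $A$.

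We claim that there is a fixed $y\in O$ such that, for most $A$,
$$y\in\overline{\operatorname{co}}\{f_\alpha<\lambda_A\}\quad\text{for some }\lambda_A<\alpha(c_A).\tag{9}$$
If $\alpha(c_A)>L$ for most $A$, take $y=\bar x$ and $L<\lambda_A<\alpha(c_A)$, and apply (7). Otherwise $\alpha(c_A)<L$ for most $A$. By (7), some $y\in O$ is then a convex combination of finitely many points of $\{f_\alpha<L\}$. These points lie in $\{f_\alpha<\lambda\}$ for some $\lambda<L$, and $\alpha(c_A)>\lambda$ for most $A$. This proves (9).

*Step 4: the contradiction.* Since $\alpha\in V'$, the set
$$\Omega=\{(\alpha+t\gamma)/(1+t):\gamma\in V\}$$
is an open neighbourhood of $\bar\omega$ in $H$. Fix $A$ such that $y\in A$, $\omega_A\in\Omega$, $\|\omega_A-\alpha\|<\rho$, and (8) and (9) hold. By continuity and the boundedness of $V$, there is $\varepsilon>0$ such that every $x'\in K$ with $\|x'-z_A\|<\varepsilon$ satisfies
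$$w(x')\in\Omega,\quad\alpha\in W(x'),\quad f_\alpha(x')>\lambda_A,\quad f_\gamma(x')>f_\gamma(y')\quad(\gamma\in V,\ y'\in O).$$

Take such an $x'$, and let $y'\in O\cap\operatorname{co}\{f_\alpha<\lambda_A\}$. By Lemma 1(b) and the convexity of $\Phi(x',\alpha)$, we have $y'\in\Phi(x',\alpha)$. By Lemma 1(b) again, $y'\in\Phi(x',\gamma)$ for all $\gamma\in V$. Since $w(x')\in\Omega$, Lemma 1(c) gives $y'\in\Phi(x',w(x'))$. Thus
$$O\cap\operatorname{co}\{f_\alpha<\lambda_A\}\subset D_\varepsilon(z_A).$$
As $O$ is open in $K$, it follows from (9) that $y\in\overline{D_\varepsilon(z_A)}\subset\Lambda(z_A)$. This contradicts (5). □

**Remark 9.** Theorem 8 applies to some problems with no weakly lower semicontinuous scalarization. Order $\mathbb R^2$ by $\{(t,k):t\ge|k|\}$, with weights $(1,b)$, $|b|\le1$. On $K=[-2,2]\times B$, put
$$m=(|x|-1)_+^4,\qquad f_b(x,y)=x^2+\delta m\,(b\operatorname{sgn}x-\tfrac14)\,q(y).$$
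For small $\delta$, the argument for (2) gives $R_{f_b}\ge\delta m(b\operatorname{sgn}x-\frac12)R_q$. The field $\xi=(-\delta m/(4x),\zeta(y))$, whose first entry is read as $0$ at $x=0$, satisfies
$$Df_b\,\xi=\delta m\big(b\operatorname{sgn}x-\tfrac34+O(\delta)\big).$$
Use $\xi$ in place of $\xi_2$ in (4). For small $\delta$, (H) holds, $W(z)=W$ when $|x|\le1$, and $W(z)\supset\{b\in W:b\operatorname{sgn}x\ge\frac78\}$ elsewhere. So (C$_{1/16}$) holds with $w=\frac{15}{16}\max(-1,\min(x,1))$. However, for each $b$ the coefficient of $q$ is negative at $x=2$ or at $x=-2$, and $-q$ is not weakly lower semicontinuous on $B$.

We now show that the radius in Theorem 8 must be bounded away from zero. The kernel of the counterexample comes from the next lemma.

**Lemma 10.** *Let $f:X\to\mathbb R^2$ be $C^1$, and suppose that $Df(z)$ maps $\mathbb R_+(K-z)$ onto $\mathbb R^2$ for every $z\in K$. Then there is a continuous $\sigma:K\times\mathbb R^2\to X$ such that $\sigma(z,h)\in\mathbb R_+(K-z)$, $Df(z)\sigma(z,h)=h$ and $\sigma(z,0)=0$.*

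**Proof.** Let $h_1,h_2,h_3$ be unit vectors at mutual angles $2\pi/3$. If $Df(z)$ maps $t(y-z)$ to $h_i$, then $Df(z')$ maps $t(y-z')$ to within $1/10$ of $h_i$ for $z'$ near $z$. A partition of unity gives continuous fields $\xi_i(z)\in\mathbb R_+(K-z)$ such that $b_i(z)=Df(z)\xi_i(z)$ is within $1/10$ of $h_i$.

The origin is interior to the triangle with vertices $b_i(z)$. Hence each $h$ has a unique representation $h=\sum\lambda_ib_i(z)$ with $\min_i\lambda_i=0$, and the $\lambda_i$ are continuous in $(z,h)$. Put $\sigma=\sum\lambda_i\xi_i$. □

From now on, $X=E^3$, $K=B^3$ and $z=(x,y_+,y_-)$. Let $a=\frac15\operatorname{sgn}\tau$, so that $\|a\|=\frac15$ and $\langle a,\mathbf 1\rangle=0$. Put
$$n=n(x)=\|T(x-a)\|^2,\qquad r=r(x)=1-\|x\|^2.$$
On $B$ we have $0\le r\le1$ and $n\le\|x-a\|^2<\frac32$, and $n=0$ only at $x=a$. In particular, $n$ and $r$ never vanish together. For $s\in\mathbb R$ and $0<\delta\le1$, define
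$$\begin{aligned}
F_s(x)&=n(10-r)+(\tfrac12-s)r^2-16s\langle\mathbf 1,x\rangle,\\
u_s^\pm(x)&=n^3(4r+n^2\pm sn),\\
f_s(z)&=F_s(x)+\delta u_s^+(x)q(y_+)+\delta u_s^-(x)q(y_-).
\end{aligned}\tag{10}$$
Our objective is $f=(f_0,f_1)$, a pair of polynomials of degree $12$. We take $P=\mathbb R^2_+$, $e=(1,1)$ and the $\ell^1$ norm on $\mathbb R^2$. Then $s\mapsto(1-s,s)$ identifies $[0,1]$ isometrically with $W$, and the scalarization with weight $s$ is $f_s=f_0+sd$, where
$$d=f_1-f_0=-r^2-16\langle\mathbf 1,x\rangle+\delta n^4\big(q(y_+)-q(y_-)\big).$$

**Lemma 11.** *If $\delta$ is small enough, then $Df(z)$ maps $\mathbb R_+(K-z)$ onto $\mathbb R^2$ for every $z\in K$.*

**Proof.** The image is a convex cone. If it is not $\mathbb R^2$, there is $(t,s)\ne(0,0)$ such that $g=tf_0+sd$ satisfies
$$Dg(z)(z'-z)\ge0\qquad(z'\in K).\tag{11}$$

Suppose first that $x=a$. This point is interior to $B$, and both $n$ and $\nabla n$ vanish there. Thus (11) gives $(2t-4s)r(a)\,a+16s\mathbf 1=0$, which forces $s=t=0$. So $v:=x-a\ne0$ and $n>0$.

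Applying (11) in the directions $\zeta(y_\pm)$ shows that the coefficients of $q(y_+)$ and $q(y_-)$ in $g$ are nonnegative. That is, $t(4r+n^2)\ge|s|n$. It follows that $t>0$, and we normalize $t=1$. Then $g=f_s$ and
$$|s|\,n\le4r+n^2\le7.\tag{12}$$

In the variable $x$, (11) says that $\nabla_xf_s+2\lambda x=0$, where $\lambda\ge0$ and $\lambda r=0$. Explicitly,
$$\alpha T^2v+\beta x=8s\mathbf 1,\tag{13}$$
where
$$\begin{aligned}
\alpha&=10-r+\delta\sum_\pm(12rn^2+5n^4\pm4sn^3)\,q(y_\pm),\\
\beta&=\kappa n+(2s-1)r+\lambda,\qquad\kappa=1-4\delta n^2\big(q(y_+)+q(y_-)\big).
\end{aligned}$$
By (12), we can take $\delta$ so small, independently of $z$ and $s$, that $8<\alpha<11$ and $0\le\kappa\le1$.

Suppose that $r=0$. Then $\beta\ge0$, $\langle x,v\rangle>0$, and $|s|\le n$ by (12). The inner product of (13) with $v$ gives $\alpha n\le8s\langle\mathbf 1,x\rangle\le8n$, which contradicts $\alpha>8$.

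Therefore $r>0$ and $\lambda=0$. By (13), the function
$$(\alpha\tau^2+\beta)\,v(\tau)=8s-\beta a(\tau)\tag{14}$$
is constant on each of $(-1,0)$ and $(0,1)$. Since $\|T\mathbf 1\|=1/\sqrt3$, the inner product of (13) with $\mathbf 1$ also gives
$$8|s|\le11\sqrt{n/3}+|\beta|.\tag{15}$$
There are three cases.

*Case $-\alpha\le\beta\le0$.* The polynomial $\alpha\tau^2+\beta$ has a zero in $[-1,0]$ and a zero in $[0,1]$. As $v$ is square integrable, both constants in (14) vanish. Thus $v=0$, a contradiction.

*Case $\beta<-\alpha$.* Here $8<|\beta|\le1+2|s|$, so $|s|>3$. But (15) and $n<\frac32$ give $8|s|\le9+2|s|$, a contradiction.

*Case $\beta>0$.* Put $\theta=\beta/\alpha$. By (14) and the identity
$$\int_0^1\frac{\theta-\tau^2}{(\tau^2+\theta)^2}\,d\tau=\frac1{1+\theta}>0,$$
we have $n=\|Tv\|^2\le\theta\|v\|^2\le\beta/4$. Hence $\frac34\beta\le(2s-1)r$. It follows that
$$s>\tfrac12,\qquad\beta\le\tfrac43(2s-1)\le\tfrac83s,\qquad n\le\tfrac13(2s-1)\le\tfrac13s^2.$$
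Now (15) gives $8s\le\frac{11}3s+\frac83s$, again a contradiction. □

Next we show that at each point one scalarization lies above its tangent plane, with a margin. The weight used at $z$ is given by the continuous function
$$s(x)=\frac{2r}{4r+n}+\big(\tfrac14-\|x\|\big)_+\in\big[0,\tfrac34\big].$$

**Lemma 12.** *If $\delta$ is small enough, there are a polynomial $\Gamma$ on $X$ and a continuous $\mu:B\to(0,\frac14]$ such that $\Gamma+d$ and $\Gamma-d$ are convex on $K$ and*
$$R_{f_{s(x)}}(z',z)\ge\mu(x)\,R_\Gamma(z',z)\qquad(z,z'\in K).\tag{16}$$

**Proof.** Fix $z$ and treat $s=s(x)$ as a constant. In the estimates, $n$ and $r$ are evaluated at $x$, and $C$ denotes constants independent of $z$, $z'$ and $\delta$. Put
$$\Delta=x'-x,\qquad\Delta_\pm=y'_\pm-y_\pm,\qquad Q=\|T\Delta\|^2+n\|\Delta\|^2.$$
We have
$$\begin{gathered}
R_n=\|T\Delta\|^2,\qquad|Dn(x)\Delta|\le2\sqrt n\,\|T\Delta\|,\\
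R_r=-\|\Delta\|^2,\qquad|r(x')-r(x)|\le(1+\|x\|)\|\Delta\|.
\end{gathered}\tag{17}$$

We first estimate $R_{F_s}$. By (1) and (17),
$$R_{n(10-r)}\ge9\|T\Delta\|^2-4\sqrt n\,\|T\Delta\|\|\Delta\|+n\|\Delta\|^2\ge\tfrac12Q.$$
Also,
$$R_{r^2}=(r(x')-r(x))^2-2r\|\Delta\|^2.$$
If $s\le\frac12$, then $\frac12-s\le n/(2(4r+n))$, so $(\frac12-s)R_{r^2}\ge-\frac14n\|\Delta\|^2$. If $s>\frac12$, then $\|x\|<\frac14$, so
$$-R_{r^2}\ge(1+\|x\|)(1-3\|x\|)\|\Delta\|^2\ge\tfrac14\|\Delta\|^2.$$
In both cases,
$$R_{F_s}\ge\tfrac14Q+\tfrac14(s-\tfrac12)_+\|\Delta\|^2.\tag{18}$$

We turn to the terms containing $q$. We have $2rn/(4r+n)\le2r$ and $(\frac14-\|x\|)_+n\le r$. So $sn\le3r$, and
$$u_s^\pm(x)\ge n^3(r+n^2).\tag{19}$$
Let $u$ be one of $u_s^+$, $u_s^-$, $n^4$. Then $n^5\le2u(x)$, and $u=n^3p$ for a polynomial $p$ which is uniformly bounded on $B$ together with its first two derivatives. Applying (1) to $u=n\cdot(n^2p)$ and using (17), we get $|R_u|\le CQ$. Differentiating $n^3p$ gives
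$$|Du(x)\Delta|^2\le Cn^5Q\le Cu(x)Q.$$
Another application of (1), together with Lemma 5 and Young's inequality, yields
$$-CQ+\tfrac12u(x)\|\Delta_\pm\|^2\le R_{u\,q(y_\pm)}\le CQ+Cu(x)\|\Delta_\pm\|^2.\tag{20}$$
For small $\delta$, it follows from (18)–(20) that
$$R_{f_s}\ge\tfrac18\big(n+(s-\tfrac12)_+\big)\|\Delta\|^2+\tfrac\delta2\,n^3(r+n^2)\big(\|\Delta_+\|^2+\|\Delta_-\|^2\big).\tag{21}$$

Now put $\Gamma(z)=L\|x\|^2+\delta n^4\big(q(y_+)+q(y_-)\big)$. Then
$$\Gamma\pm d=L\|x\|^2\mp r^2\mp16\langle\mathbf 1,x\rangle+2\delta n^4q(y_\pm).$$
We have $Q\le C\|\Delta\|^2$ and $|R_{r^2}|\le C\|\Delta\|^2$. So, by (20), a large constant $L$ makes $R_{\Gamma\pm d}\ge0$ on $K\times K$. Thus $\Gamma\pm d$ are convex on $K$. By (20) again,
$$R_\Gamma\le C\big(\|\Delta\|^2+n^4\|\Delta_+\|^2+n^4\|\Delta_-\|^2\big).$$
Since $n^4\le\frac32n^3$, comparison with (21) proves (16) for
$$\mu(x)=c\,\min\big\{n+(s(x)-\tfrac12)_+,\ r+n^2\big\},$$
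where $c>0$ is a small constant depending on $\delta$, chosen so that also $\mu\le\frac14$. The function $\mu$ is continuous. It is positive because $n$ vanishes only at $a$, where $r(a)>0$ and $s(a)=\frac{11}{20}$. □

**Theorem 13.** *Let $K=B^3$ and $P=\mathbb R^2_+$, and let $f=(f_0,f_1)$ be the pair of polynomials* (10), *with $\delta$ small enough. There is a continuous $\eta$ such that* (H) *holds and* (C$_\rho$) *holds for a continuous function $\rho:K\to(0,\infty)$. Nevertheless,* (P2) *has no weakly efficient solution, not even a local one.*

**Proof.** By Lemma 11, at every $z\in K$ some feasible direction is mapped by $Df(z)$ to $(-1,-1)$. So no point is locally weakly efficient.

By Lemma 12, the continuous function
$$J(z',z)=R_{f_{s(x)}}(z',z)-\mu(x)R_\Gamma(z',z)$$
is nonnegative, and $J(z,z)=0$. With $\sigma$ given by Lemmas 10 and 11, define
$$\eta(z',z)=\sigma\big(z,\ f(z')-f(z)-J(z',z)(1,1)\big).$$
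Then $\eta$ is continuous, $\eta(z',z)\in T_K(z)$ and $\eta(z,z)=0$. For every weight $t\in[0,1]$,
$$Df_t(z)\eta(z',z)=f_t(z')-f_t(z)-J(z',z).\tag{22}$$
Since $J\ge0$, the function $f$ is $P$-invex with respect to $\eta$, and (H) holds.

As a function of $z'$, the right-hand side of (22) differs by an affine function from
$$\mu(x)\,\Gamma(z')+(t-s(x))\,d(z').$$
If $|t-s(x)|\le\mu(x)$, this is a nonnegative combination of $\Gamma+d$ and $\Gamma-d$. It is then convex on $K$, and so $\Phi(z,t)$ is convex. Thus $W(z)$ contains the interval $[s(x),s(x)+\mu(x)]\subset[0,1]$. Condition (C$_\rho$) holds with $w(z)=s(x)+\mu(x)/2$ and $\rho(z)=\mu(x)/2$. □

## 5. Conclusions

Under (H), and with finitely many objectives, the convexity hypothesis of [11, Theorem 9] is needed only on a continuously moving ball of weights of arbitrarily small fixed radius. Neither the fixed radius nor the finite dimension can be dropped, even for smooth objectives and continuous kernels. A positive continuous radius fails for two polynomial objectives, and for the Lorentz cone of $\mathbb R\oplus\ell^2$ the least sufficient radius is exactly $1/2$.

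We have not determined whether the continuity of the centre $w$ can be removed from Theorem 8, nor the critical radius for other infinite-dimensional cones.
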